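# Revising Soft Evidence in Exact Lifted Inference: Near-Optimal Real-RAM Bounds for Every Exchangeable Binary Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Distinct soft evidence on a unary predicate can be handled exactly by computing an exchangeable prior once and combining it with the evidence afterwards. We determine how much more work can be saved when the evidence changes one object at a time. Let $n$ be the number of objects, and let $r$ be the order of the shortest linear recurrence satisfied by the counting representation of the prior. We prove that maintaining the exact partition function, or the exact marginals, on a real RAM takes $\Omega(\min\{r,\sqrt n\})$ amortized time per operation. The bound holds for every exchangeable prior on binary variables and uses no complexity assumption. It allows unlimited preprocessing, randomization, floors, exponentials and logarithms. We also give algorithms that, after preprocessing, take $O(\min\{r,\sqrt n\log n\})$ amortized time. For the "Friends & Smokes" network, the cost of a revision is therefore $\sqrt n$ up to one logarithmic factor.

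## 1 Introduction

Markov Logic Networks (MLNs) (Richardson and Domingos 2006) describe large graphical models with a few weighted formulas. Their groundings often have high treewidth, but lifted inference (Poole 2003; Milch et al. 2008) can still solve many of them by treating interchangeable objects together.

Evidence that differs from object to object removes this interchangeability. Bui, Huynh, and de Salvo Braz (2012) showed that soft evidence on one unary predicate can nevertheless be handled exactly. Their method, LIDE, first reduces the model without evidence to $n+1$ numbers. It then obtains the partition function, or a marginal, in $O(n^2)$ operations. They point out that the first stage can be shared among different sets of evidence.

This paper asks how far such sharing can go. Successive sets of evidence are often almost equal, as when one person in a screened population takes a new test. In a tree-structured model, such a revision can be absorbed in logarithmic time (Delcher et al. 1996). For an exchangeable prior, the obvious incremental method takes linear time.

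Our main result is an unconditional lower bound for exact answers on a real RAM. The amortized cost of an operation is $\Omega(\min\{r,\sqrt n\})$, where $r$ is the order of the shortest linear recurrence satisfied by the $n+1$ numbers. We match this bound within a constant factor when $r\le\sqrt n$, and within a factor $O(\log n)$ for every prior. The running example of Bui et al. has $r=\lfloor n/2\rfloor+1$. Thus a model that is tractable through symmetry need not admit the fast updates available in trees.

The proof rests on the following idea. An algorithm that spends much less than $n$ time on a run of revisions cannot take account of the exact evidence on most other objects. We can perturb the evidence on such an object without changing anything the algorithm read during the run. If that object is visited next, the same few stored numbers must yield the right answer for every perturbation. We show that this forces the prior to satisfy a short recurrence.

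Section 2 defines the problem and reviews earlier work. Section 3 proves the bounds and treats some variants, and Section 4 applies them to concrete models.

## 2 Background

### 2.1 Exchangeable Priors and Changing Evidence

Let $q_1,\dots,q_n$ be the groundings of a unary predicate on the objects that an MLN does not name. Their joint distribution is exchangeable (Bui, Huynh, and de Salvo Braz 2012, Theorem 1). It is therefore described by a **counting representation** $c=(c_0,\dots,c_n)$, where $c_k$ is the unnormalized weight of each assignment with $k$ ones. We call any nonzero, nonnegative vector $c$ a **prior**.

Soft evidence on object $i$ multiplies the weight of $q_i=1$ by a number $\alpha_i>0$. The partition function is
$$Z=\sum_{k=0}^n c_k\,e_k(\alpha_1,\dots,\alpha_n),$$
where $e_k$ is the $k$-th elementary symmetric polynomial.

An algorithm first preprocesses the prior and an initial evidence vector. It then receives the following operations, and must finish each before seeing the next.

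- $\mathrm{Revise}(j,a)$ sets $\alpha_j$ to $a$.
- $\mathrm{Partition}$ returns $Z$.
- $\mathrm{Marginal}(j)$ returns the posterior probability that $q_j=1$.

Let $R_m$ be the $(m+1)$-dimensional space of real homogeneous polynomials, or **forms**, of degree $m$ in $x$ and $y$. We identify $c$ with the linear functional on $R_n$ given by $c(x^ky^{n-k})=c_k$. With $L_z=y+zx$, we have
$$Z=c\Big(\prod_{i=1}^n L_{\alpha_i}\Big). \tag{1}$$

### 2.2 Model of Computation

Our algorithms run on an ordinary real RAM. The lower bound holds for the following stronger machine.

The machine has memory cells holding real numbers and a countable set of **primitives**. A primitive is a real-analytic function of at most two arguments, applied only within its open domain. The primitives include the four arithmetic operations. They may also include $\exp$, $\log$, roots, and arbitrary real constants.

A **step** reads at most two cells and does one of three things:

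- It writes a primitive of their contents to a cell.
- It outputs the content of a cell.
- It reports the sign or the floor of a cell to a controller.

The controller chooses each step and its addresses from all the discrete information seen so far, namely operation names, object indices, reports and coin flips. Its own computation is free. Real inputs arrive in designated cells.

The machine may depend on $n$ and $c$, and preprocessing may take any finite time. We require that, on every fixed input sequence, each answer be exactly correct with probability at least $2/3$.

### 2.3 Adaptive Inference and Dynamic Algebraic Problems

For fixed evidence, Tarlow et al. (2012) compute $Z$ and all marginals in $O(n\log^2 n)$ time using a tree of convolutions. Later work enlarged the class of tractable models and evidence (Niepert and Van den Broeck 2014; Kůla et al. 2025). Changing evidence is the subject of adaptive inference (Delcher et al. 1996; Acar et al. 2008), whose guarantees require a graph that is close to a tree. In our setting, one can maintain the product in Eq. (1) in $O(n)$ time per revision by dividing out one factor and multiplying in another. We know of no earlier sublinear bound for general exchangeable priors.

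The closest lower bound is due to Frandsen, Hansen, and Miltersen (2001), in the framework of Reif and Tate (1997). They prove an $\Omega(\sqrt n)$ bound when *any* of the elementary symmetric polynomials may be queried. Their method counts the independent numbers that a run of operations must retrieve from the past. That count is too small here: by Eq. (1), a run that names $s$ objects depends on the past through only $O(s)$ numbers. Our result gives $\Omega(\sqrt n)$ even for the single polynomial $e_{\lfloor n/2\rfloor}$, and shows that this is nearly tight.

Several ingredients of our proof have precedents. Abelson (1980) measured the information in smooth messages by ranks of derivatives. Revealing an index only after a batch of updates is the pattern of Pătraşcu's (2010) multiphase problem. Shoup and Smolensky (1997) used generic evaluation points to prove lower bounds for polynomial evaluation.

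## 3 The Cost of Revising Evidence

### 3.1 Order of an Exchangeable Prior

We begin with the parameter that governs the cost.

**Definition 1.** Let $\lambda$ be a linear functional on $R_m$, with $m\ge1$. A nonzero form $g\in R_d$, with $d\le m$, **annihilates** $\lambda$ if $\lambda(gf)=0$ for all $f\in R_{m-d}$. The **order** $r(\lambda)$ is the least degree of an annihilator.

For a prior, the condition says that $\sum_{u=0}^d g_uc_{k+u}=0$ for $0\le k\le n-d$, where $g_u$ is the coefficient of $x^uy^{d-u}$. Counting equations gives $r(c)\le\lfloor n/2\rfloor+1$. A nonzero multiple of an annihilator is again an annihilator if its degree is at most $m$. Hence, for $h\le m$, we have $r(\lambda)>h$ exactly when no annihilator has degree $h$.

A mixture of $d$ i.i.d. distributions has order at most $d$, because its functional is a combination of evaluations at $d$ points. The order is a classical invariant of binary forms, equal to the rank of the middle Hankel matrix (Iarrobino and Kanev 1999). We need two elementary facts in the spirit of that theory. The first says that absorbing the evidence on one object rarely makes the order small.

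**Lemma 1.** *Let $\lambda$ be a functional on $R_m$ with $r(\lambda)>h\ge1$ and $m\ge2h+1$. For all but at most $h+1$ values of $z$, the functional $f\mapsto\lambda(L_zf)$ on $R_{m-1}$ has order greater than $h$.*

*Proof.* We first show that $\lambda$ has at most one annihilator of degree $h+1$, up to scaling. Suppose $G_1$ and $G_2$ are two independent ones. Write $G_i=DH_i$, where $D$ is their greatest common divisor and has degree $e\le h$. The forms $H_1,H_2$ are coprime and have degree $d=h+1-e$. Their Sylvester matrix is nonsingular, so they generate every form of degree at least $2d-1$. Since $m-e\ge2d-1$,
$$G_1R_{m-h-1}+G_2R_{m-h-1}=D\,R_{m-e}.$$
Thus $D$ annihilates $\lambda$, contradicting $r(\lambda)>h$.

Now suppose $g\in R_h$ annihilates $f\mapsto\lambda(L_zf)$. Then $L_zg$ annihilates $\lambda$, so $L_z$ divides the unique annihilator of degree $h+1$. At most $h+1$ values of $z$ have this property. $\square$

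The second fact says that different ways of undoing such an absorption are linearly independent.

**Lemma 2.** *Let $\lambda$ be a functional on $R_s$ with $r(\lambda)>h$ and $s\ge h$. Let $z_0,\dots,z_h$ be distinct. Suppose the functionals $\nu_0,\dots,\nu_h$ on $R_{s+1}$ satisfy $\nu_i(L_{z_i}f)=\lambda(f)$ for all $f\in R_s$. Then $\nu_0,\dots,\nu_h$ are linearly independent.*

*Proof.* Suppose $\sum_i\gamma_i\nu_i=0$. Apply this relation to $f\prod_lL_{z_l}$, for any $f\in R_{s-h}$. The result is $\lambda(gf)=0$, where
$$g=\sum_{i=0}^h\gamma_i\prod_{l\ne i}L_{z_l}\in R_h .$$
Since $r(\lambda)>h$, we have $g=0$. Evaluating $g$ at $(x,y)=(1,-z_i)$ gives $\gamma_i=0$. $\square$

### 3.2 Lower Bound

**Theorem 1.** *Let $c$ be a prior of order $r$ on $n$ objects. Consider a machine as in Section 2.2 that supports Revise together with either Partition or Marginal. There are arbitrarily long operation sequences on which it takes $\Omega(\min\{r,\sqrt n\})$ expected steps per operation, not counting preprocessing. The implied constant is absolute.*

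Fix the number of revisions in a run. The **real input** of the run is the vector consisting of the initial evidence and all revised values. The following lemma lets us differentiate with respect to it. Its proof is in the appendix.

**Lemma 3.** *Outside a set of measure zero, every real input has the following properties, for all choices of operations, indices and coins on which the run terminates.*

1. *The machine performs the same steps, with the same addresses, on a neighborhood of the input. Cell contents are analytic on this neighborhood.*
2. *An answer that is correct at the input is correct on a neighborhood.*
3. *Any finite list of cell contents and polynomials over $\mathbb Q(c_0,\dots,c_n)$ has a Jacobian of locally constant rank, with respect to any subset of the input coordinates.*
4. *No nonzero polynomial over $\mathbb Q(c_0,\dots,c_n)$ vanishes at the input.*

We call such inputs **generic**. The next lemma is the core of the proof. It says that a cheap run of revisions leaves most objects expensive to visit.

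**Lemma 4.** *Let $r(c)>h\ge1$, and fix the coins and a generic real input. Consider a window of consecutive operations that revises each object of a set $S$ once, revises no other object, and takes $t$ steps. Suppose $s=|S|$ satisfies $2h\le s<n$.*

*There is a set $J$ of at most $2t+s+1$ objects, determined by the run up to the end of the window, with the following property. Let $j\notin S\cup J$. Suppose the window is followed by $\mathrm{Marginal}(j)$, or by $\mathrm{Revise}(j,b)$ and then Partition. If the answer is correct, this continuation takes at least $(h-2)/2$ steps.*

*Proof.* Let $a=(a_i)_{i\in S}$ be the values supplied in the window, and let $\alpha=(\alpha_i)_{i\notin S}$ be the current values of the other objects. These are distinct coordinates of the real input. We let them vary near their actual values $a^0$ and $\alpha^0$, and freeze all other coordinates, including $b$. By Lemma 3(1), the machine's steps do not change.

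*The set $J$.* Define a functional on $R_s$ by
$$\lambda_\alpha(f)=c\Big(f\prod_{i\notin S}L_{\alpha_i}\Big).$$
Applying Lemma 1 a total of $n-s$ times shows that $r(\lambda_\alpha)>h$ for some real vector $\alpha$. This condition says that a matrix whose entries are polynomials in $\alpha$ has a nonzero minor of size $h+1$. By Lemma 3(4), it also holds for $\lambda=\lambda_{\alpha^0}$.

Call a cell content **old** if it was in memory when the window began. Old contents depend on $\alpha$ but not on $a$. Let $u(\alpha)$ list the at most $2t$ old contents read during the window. Everything placed in memory during the window has the form $w(a,u(\alpha))$ for some analytic function $w$.

Let $U(\alpha)$ consist of $u(\alpha)$ and the $s+1$ coefficients of $\lambda_\alpha$. Define $J$ to be the set of $j\notin S$ whose coordinate vector lies in the row space of the Jacobian of $U$ at $\alpha^0$. This space has dimension at most $2t+s+1$, so $|J|\le2t+s+1$.

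By Lemma 3(3) and the constant rank theorem, the level set
$$M=\{\alpha: U(\alpha)=U(\alpha^0)\}$$
is a manifold near $\alpha^0$. Its tangent space at $\alpha^0$ is the kernel of the Jacobian. If $j\notin S\cup J$, some tangent vector has a nonzero $j$-th coordinate. Hence $\alpha_j$ takes infinitely many values on $M$ in every neighborhood of $\alpha^0$.

*What the continuation reads.* Suppose the continuation reads $k$ contents $w_1,\dots,w_k$ placed in memory during the window. Its answer depends on $a$ only through them. By the chain rule, for all $\alpha\in M$ near $\alpha^0$, the gradient of the answer with respect to $a$, taken at $a^0$, lies in
$$V=\operatorname{span}\{\nabla_aw_l(a^0,u(\alpha^0)):1\le l\le k\}.$$
The space $V$ has dimension at most $k$ and is the same for all these $\alpha$.

*What a correct answer requires.* Put $A=\prod_{i\in S}L_{a_i}$ and $A_i=A/L_{a_i}$. The values $a_i^0$ are distinct by Lemma 3(4), so at $a^0$ the forms $A_i$ are a basis of $R_{s-1}$. Define a functional on $R_{s+1}$ by
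$$\nu_\alpha(f)=c\Big(f\prod_{i\notin S\cup\{j\}}L_{\alpha_i}\Big).$$
For $\alpha\in M$, it satisfies
$$\nu_\alpha(L_{\alpha_j}f)=\lambda(f)\qquad\text{for all } f\in R_s. \tag{2}$$
By Lemma 3(2), the machine's answer equals the true answer on a neighborhood, so their gradients agree.

For the Partition continuation, the true answer is $\nu_\alpha(L_bA)$. Its gradient is $(\nu_\alpha(xL_bA_i))_{i\in S}$, and this vector lies in $V$.

For the Marginal continuation, the true answer on $M$ is $p=\alpha_j\nu_\alpha(xA)/\lambda(A)$. Differentiating the identity $\nu_\alpha(xA)=p\,\lambda(A)/\alpha_j$ shows that $(\nu_\alpha(x^2A_i))_{i\in S}$ lies in $V+\mathbb R\,\nabla_a\lambda(A)$. This space also does not depend on $\alpha$.

In both cases there is a fixed nonzero $E\in R_2$ such that the restrictions of the functionals $\nu_\alpha$ to $E\,R_{s-1}$ span a space of dimension at most $k+1$. The subspace $E\,R_{s-1}$ has codimension 2 in $R_{s+1}$. Therefore the functionals $\nu_\alpha$, for $\alpha\in M$ near $\alpha^0$, span a space of dimension at most $k+3$.

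Choose $h+1$ such points with distinct values of $\alpha_j$. By Eq. (2) and Lemma 2, their functionals are linearly independent. Hence $k\ge h-2$. Each step reads at most two cells, which proves the lemma. $\square$

*Proof of Theorem 1.* Let $h=\min\{r-1,\lfloor\sqrt n\rfloor\}$. Every answer takes at least one step, so we may assume $h\ge3$ and $n\ge96^2$. Then $4h\le n/24$.

Draw every initial and revised value independently from a distribution with a density. The real input is then generic with probability 1.

A **visit** to $j$ is a pair of operations. In the Partition problem, it revises $j$ and then asks for $Z$. In the Marginal problem, it asks for $\mathrm{Marginal}(j)$ and then revises $j$. A **round** visits $4h$ objects, sampled uniformly without replacement. The sequence consists of any number of independent rounds.

Let $C$ be the cost of a given round. If $\Pr[C>n/24]\ge1/6$, then
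$$\mathbb E[C]\ge n/144\ge h^2/144.$$

Otherwise, fix $s$ with $2h\le s<4h$, and take the first $s$ visits of the round as the window in Lemma 4. With probability at least $5/6$, the window costs at most $n/24$. In that case $|J|\le n/12+4h\le n/8$. The next object is uniform among at least $23n/24$ candidates, so it falls in $J$ with conditional probability less than $1/6$. The next answer is wrong with probability at most $1/3$.

By a union bound, visit $s+1$ costs at least $(h-2)/2$ with probability at least $1/3$. Summing over the $2h$ values of $s$ gives
$$\mathbb E[C]\ge h(h-2)/3.$$

In either case, a round of $8h$ operations has expected cost $\Omega(h^2)$. Summing over the rounds and averaging over the input yields a fixed sequence with the claimed cost. $\square$

The hard sequences use ordinary evidence. For example, each $\log\alpha_i$ may be uniform on $[0,2]$, as in the experiments of Bui et al.

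### 3.3 Upper Bound

**Theorem 2.** *For every prior of order $r$, all three operations can be supported deterministically on a real RAM in each of the following ways.*

1. *In $O(\sqrt n\log n)$ amortized time, after $O(n\log^2n)$ preprocessing.*
2. *In $O(r)$ worst-case time, after $O(nr)$ preprocessing, given $O(r)$ real constants that depend only on the prior.*

*The evidence values need not be distinct.*

As Bui et al. observe, $P(q_j=0)$ is the value of $Z$ with $\alpha_j$ set to zero, divided by the current $Z$. Both algorithms accept zero values, so a Marginal query reduces to two revisions and two Partition queries.

*Proof of part 1.* Set $x=1$, so that $c$ acts on polynomials in $y$ of degree at most $n$. The algorithm takes periodic **checkpoints**. At a checkpoint, write
$$P(y)=\prod_{i=1}^n(y+\alpha_i)=\prod_v(y+v)^{m_v},$$
where $v$ ranges over the distinct evidence values. We store $\mu_0=c(P)$ and the $n$ numbers
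$$\mu_{v,e}=c\big(P/(y+v)^e\big),\qquad 1\le e\le m_v.$$
Each object keeps a pointer to the entries for its value.

These numbers come from a convolution tree, as in Tarlow et al. (2012). Sort the values and build a balanced product tree with leaves $(y+v)^{m_v}$. For a node with product $Q$, compute $c(y^kP/Q)$ for $0\le k\le\deg Q$. The list at the root is the prior in reverse order. A child's list is obtained by one convolution of its parent's list with the reversed coefficients of its sibling's product. At a leaf,
$$\mu_{v,m_v-k}=\sum_{l=0}^k\binom kl v^{k-l}\,c\big(y^lP/(y+v)^{m_v}\big),$$
which is one more convolution after scaling by factorials. Each level takes $O(n\log n)$ time, so a checkpoint takes $O(n\log^2n)$.

Let $S$ be the set of objects revised since the checkpoint. Write $\alpha_j$ for their checkpoint values and $a_j$ for their current values. We maintain the partial fraction expansion
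$$\rho(y)=\prod_{j\in S}\frac{y+a_j}{y+\alpha_j}=1+\sum_{v,e}\frac{\rho_{v,e}}{(y+v)^e}.$$
Only exponents $e$ up to the multiplicity of $v$ in $(\alpha_j)_{j\in S}$ occur. There are thus at most $|S|$ terms, and each has a stored $\mu_{v,e}$. The current product is $P\rho$, so
$$Z=\mu_0+\sum_{v,e}\rho_{v,e}\,\mu_{v,e}. \tag{3}$$

Changing a current value from $z$ to $a$ replaces $\rho$ by $\rho+(a-z)\sigma$, where $\sigma=\rho/(y+z)$. Algorithm 1 computes the expansion of $\sigma$. Its equations follow by comparing coefficients in $(y+z)\sigma=\rho$. By uniqueness of partial fractions, any term of the result outside the range just described has coefficient zero.

---

**Algorithm 1** Revising one value from $z$ to $a$

Input: the coefficients $\rho_{v,e}$. Absent coefficients are zero.

```
1: for each stored v ≠ z do
2:    for e from the largest stored exponent of v down to 1 do
3:       σ[v,e] ← (ρ[v,e] − σ[v,e+1]) / (z − v)
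4:    end for
5: end for
6: σ[z,1] ← 1 − (sum of σ[v,1] over v ≠ z)
7: σ[z,e+1] ← ρ[z,e] for each stored exponent e of z
8: ρ ← ρ + (a − z)·σ
9: for each v, discard zero coefficients above the last nonzero one
```

---

Algorithm 1 and Eq. (3) each take $O(|S|+1)$ time. With a checkpoint every $T$ revisions, the amortized time is $O(T+n\log^2n/T)$. Take $T=\lceil\sqrt n\log n\rceil$. $\square$

The two-object case of this use of partial fractions is familiar from conditional Poisson sampling, where it gives pairwise inclusion probabilities from single ones (Aires 1999).

*Proof of part 2.* Let $g\in R_r$ annihilate $c$. Choose $\beta>0$ with $g(1,\beta)\ne0$, and substitute $y=1+\beta x$. This identifies $R_m$ with the polynomials in $x$ of degree at most $m$, and $g$ becomes a polynomial of degree exactly $r$. For the current product $P=\prod_i(1+(\alpha_i+\beta)x)$, we have $Z=c(P\bmod g)$.

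Factor $g=g_0\prod_\xi(x-\xi)^{m_\xi}$, where $\xi$ ranges over the distinct real roots and $g_0$ has no real root. We maintain $P\bmod g_0$. For each $\xi$, we also maintain the multiplicity $e_\xi$ of $\xi$ as a root of $P$, and the residue
$$P/(x-\xi)^{e_\xi}\bmod(x-\xi)^{m_\xi},$$
written in powers of $x-\xi$.

A revision divides by one linear factor and multiplies by another. Consider one such factor $L$, and one modulus $G$ with stored residue $f$. If $G=(x-\xi)^{m_\xi}$ and $L(\xi)=0$, we change $e_\xi$ by one and rescale $f$. Otherwise $L$ is coprime to $G$. Multiplication by $L$ then takes $O(\deg G)$ time. So does division, whose result is $(f-\kappa G)/L$, with the scalar $\kappa$ chosen to make the numerator vanish at the root of $L$. The total time is $O(r)$.

Shifting by $e_\xi$ recovers $P\bmod(x-\xi)^{m_\xi}$. By the Chinese remainder theorem, $Z$ is a fixed linear combination of the $r$ coefficients of the residues of $P$. The constants we need are $\beta$, the factorization of $g$, and this linear combination. Initialization consists of $n$ multiplications by linear factors. $\square$

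### 3.4 Trade-offs, Known Schedules and Count Queries

When revisions and queries occur at different rates, one cost can be traded against the other. For priors of order $\Omega(n)$, the next result determines the trade-off up to logarithmic factors.

**Proposition 1.** *Suppose a deterministic machine handles any initial sequence of $m$ revisions in at most $mt_u$ steps, where $t_u\ge1$, and any Marginal query in at most $t_q$ steps. Then $t_q=\Omega(\min\{r,n/t_u\})$. Conversely, for $1\le T\le n$, one can achieve amortized revision time $O(n\log^2n/T)$ with query time $O(T\log^2n)$.*

*Proof.* Let $h=\min\{r-1,\lfloor n/(10t_u)\rfloor\}$. We may assume $h\ge1$. Apply Lemma 4 to an initial window of $2h$ revisions. Then
$$|S\cup J|\le4ht_u+4h+1\le9ht_u<n,$$
so some Marginal query takes at least $(h-2)/2$ steps.

For the converse, take a checkpoint every $T$ revisions and merely record the revisions in between. At a query, compute the expansion of $\rho$ from scratch and use Eq. (3). Partial fraction expansion with a factored denominator of degree $O(T)$ takes $O(T\log^2n)$ time (Kung and Tong 1977). $\square$

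The lower bound depends on the algorithm not knowing which object comes next. Standard divide and conquer over time shows that this condition is necessary.

**Proposition 2.** *If the operation names and object indices are known in advance, $m$ operations take $O((m+n)\log^3n)$ time, even when the revised values arrive online.*

*Proof.* For an interval $I$ of operations, let $S_I$ be the set of objects it names. The evidence outside $S_I$ is constant during $I$. Define $\lambda_I(f)=c(f\prod_{i\notin S_I}L_{\alpha_i})$ on $R_{|S_I|}$.

Split the sequence into intervals of length at most $n$, and compute $\lambda_I$ at the start of each in $O(n\log^2n)$ time. Then halve the intervals recursively. When a half $I'$ of $I$ begins, compute
$$\lambda_{I'}(f)=\lambda_I\Big(f\prod_{i\in S_I\setminus S_{I'}}L_{\alpha_i}\Big)$$
from the current values, in $O(|I|\log^2n)$ time. For a single operation, $\lambda_I$ has at most two coefficients and gives the answer in constant time. The recursion has $O(\log n)$ levels. $\square$

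Finally, one may ask for the posterior probability $c_ke_k(\alpha)/Z$ that exactly $k$ objects satisfy the predicate. This leads to the problem studied by Frandsen, Hansen, and Miltersen (2001). Checkpoints give a sublinear bound here too, although it does not match their $\Omega(\sqrt n)$.

**Proposition 3.** *After $O(n^{4/3}\log^2n)$ preprocessing, revisions and queries for any $e_k(\alpha)$ can be supported in $O(n^{2/3}\log^2n)$ amortized time on a real RAM.*

*Proof.* We use the notation of Theorem 2(1), with a checkpoint every $T=\lceil n^{2/3}\rceil$ revisions. We also use the fact that multipoint Taylor expansion and Hermite interpolation of total size $d$ take $O(d\log^2d)$ time (von zur Gathen and Gerhard 2013).

For each positive multiple $\ell\le n+T$ of $T$, write $P=y^\ell P_\ell+P'_\ell$ with $\deg P'_\ell<\ell$. Store $P$, and store the first $m_v$ Taylor coefficients of $P_\ell$ at each point $-v$. A checkpoint costs $O(n^2\log^2n/T)$.

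At a query, form $A=\prod_{j\in S}(y+a_j)$ and $B=\prod_{j\in S}(y+\alpha_j)$. The answer is the coefficient of $y^{n-k}$ in $A\cdot(P/B)$. Let $\ell$ be the least multiple of $T$ above $n-k$. Since $\deg A\le T$, it suffices to know the coefficients of $P/B$ in degrees $\ell-2T,\dots,\ell-1$.

Hermite interpolation of the stored data gives $H=P_\ell\bmod B$. The part of $P/B$ of degree below $\ell$ is $(y^\ell H+P'_\ell)/B$. The coefficients we need depend only on the $2T$ coefficients of the dividend just below degree $\ell+\deg B$. One power series division of the reversed polynomials finds them. The query takes $O(T\log^2T)$ time. $\square$

## 4 Examples

We first consider the "Friends & Smokes" MLN (Singla and Domingos 2008), with soft evidence on $\mathit{Cancer}$:
$$\begin{aligned}
1.4&:\ \neg \mathit{Smokes}(i)\\
2.3&:\ \neg \mathit{Cancer}(i)\\
4.6&:\ \neg \mathit{Friends}(i,j)\\
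1.5&:\ \mathit{Smokes}(i)\Rightarrow \mathit{Cancer}(i)\\
\omega&:\ \mathit{Smokes}(i)\wedge \mathit{Friends}(i,j)\Rightarrow \mathit{Smokes}(j)
\end{aligned}$$
Bui et al. run their experiments with $\omega=1.1$ and $\omega=-1.1$.

**Proposition 4.** *For every real $\omega\ne0$, the prior on the Cancer atoms has order $\lfloor n/2\rfloor+1$.*

*Proof.* Summing out $\mathit{Friends}(i,j)$ gives the factor $e^{4.6+\omega}+1$ if $i$ smokes and $j$ does not. Otherwise it gives $e^{4.6+\omega}+e^\omega$. The ratio $\theta$ of the first factor to the second is positive and differs from 1. With $s$ smokers, the pair factors therefore contribute $Kd_s$, where $K>0$ is independent of $s$ and $d_s=\theta^{s(n-s)}$.

Regard $d$ as a functional on $R_n$. Including the three formulas on single objects gives
$$c(f)=K\,d\big(f(e^{1.5}x+e^{2.9}y,\ e^{2.3}x+e^{5.2}y)\big).$$
This substitution is invertible, so $r(c)=r(d)$. For $0\le u,v\le\lfloor n/2\rfloor$,
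$$d_{u+v}=\theta^{u(n-u)}\,\theta^{v(n-v)}\,(\theta^{-2u})^v.$$
Up to scaling of rows and columns, this is a Vandermonde matrix with distinct nodes. It is nonsingular, so $d$ has no annihilator of degree $\lfloor n/2\rfloor$. $\square$

For both networks in those experiments, the optimal amortized cost thus lies between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$. At $\omega=0$ the Cancer atoms are independent, the order is 1, and the cost is constant.

Next, consider the constraint that exactly $k$ objects satisfy the predicate, so that $Z=e_k(\alpha)$. A nonzero form of degree $d$ annihilates this prior exactly when its coefficients $g_u$ vanish for $k-n+d\le u\le k$. Such a form exists exactly when $d>k$ or $d>n-k$, so $r=\min\{k,n-k\}+1$. Maintaining the single polynomial $e_k$ therefore costs $\Theta(k)$ for $1\le k\le\sqrt n$. For $\sqrt n\le k\le n-\sqrt n$, the cost stays at $\sqrt n$ up to one logarithmic factor.

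## 5 Conclusion

For every exchangeable prior on a unary predicate, we have determined the amortized real-RAM cost of revising soft evidence up to one logarithmic factor. The cost grows linearly with the order of the prior and levels off near $\sqrt n$. No amount of preprocessing removes this barrier, although advance knowledge of the sequence of objects does.

The lower bound concerns exact answers on real inputs. It does not apply to approximate answers or to inputs of bounded precision. Open questions include the remaining logarithmic factor, the gap between $\sqrt n$ and $n^{2/3}$ for count queries, and the corresponding bounds for MAP inference and for evidence on several predicates.

## Appendix

*Proof of Lemma 3.* Let $\mathcal F$ be the smallest family of partial functions of the real input that contains the coordinates, the integers and the constants $c_k$, and is closed under the primitives and under partial differentiation. The family is countable, and each member is analytic on an open set.

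The domain of a member has countably many connected components. On each component, the function either vanishes identically or has a zero set of measure zero. Remove all zero sets of the second kind. Their union has measure zero, and every remaining input has the following property:

$(*)$ If $f\in\mathcal F$ is defined and zero at the input, then $f$ is zero on a neighborhood of it.

For part 1, use induction on the steps of the run, including preprocessing. As long as the earlier reports agree, the controller chooses the same step, and every cell holds a fixed member of $\mathcal F$. Suppose a step reports the sign or the floor of $f$. If the value of $f$ is not an integer, the report is locally constant by continuity. If the value is an integer $m$, then $(*)$ applied to $f-m$ shows that $f$ itself is locally constant. The run is finite, so one neighborhood serves all its steps.

For part 2, the true answer is a rational function in $\mathcal F$. Apply $(*)$ to its difference from the machine's answer.

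For part 3, every minor of the Jacobian belongs to $\mathcal F$. Nonzero minors stay nonzero nearby by continuity, and zero minors stay zero by $(*)$.

For part 4, the polynomial belongs to $\mathcal F$, and a nonzero polynomial cannot vanish on an open set. $\square$
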